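# The Cost of Beating the Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the cost of evaluating self-concordant barriers for a polytope $\{x:\mathbf Ax>b\}$ with $\mathbf A\in\mathbb R^{m\times n}$. The logarithmic barrier has parameter $m$, and its gradient costs two matrix–vector products. For fixed $\gamma\in(0,1)$, we show that computing the gradient of *any* barrier with parameter at most $(1-\gamma)m$, even to error $\gamma/10$, takes $\Omega(mn+n^\omega)$ work in the worst case. If $\mathbf A$ is accessed through matrix–vector products, it takes $n-O(\log m)$ of them. These bounds are unconditional for randomized algorithms that use exact $+,-,\times,\div$ and comparisons on real numbers.

We match the work bound with a randomly chosen, nearly optimal barrier. With high probability, its gradient and Hessian can be computed to accuracy $\epsilon$ in $\widetilde O(\mathrm{nnz}(\mathbf A)+n^{\omega+o(1)}\log(1/\epsilon))$ work and $\widetilde O(\log(1/\epsilon))$ depth. In this model, these results determine how far the worst-case work in the barrier theorem of Fazel, Lee, Padmanabhan, and Sidford can be reduced, up to logarithmic and $n^{o(1)}$ factors.

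## 1 Introduction to Barrier Evaluation

This paper concerns the work needed to evaluate a self-concordant barrier at one point of a polytope.

**Definition 1** [NN94]. Let $P=\{x\in\mathbb R^n:\mathbf Ax>b\}$ be nonempty and bounded, with $\mathbf A\in\mathbb R^{m\times n}$. A convex $C^3$ function $\psi$ on $P$ is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and, for all $x\in P$ and $h\in\mathbb R^n$,
$$|D^3\psi(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla\psi(x)^\top h|\le\sqrt\nu\,\|h\|_x,$$
where $\|h\|_x^2=h^\top\nabla^2\psi(x)h$.

**Motivation.** An interior point method takes about $\sqrt\nu$ steps and evaluates its barrier at each one. The logarithmic barrier $-\sum_j\log(a_j^\top x-b_j)$ has $\nu=m$, and its gradient takes linear time. Vaidya's hybrid barrier [Vai89] has $\nu=O(\sqrt{mn})$, and the Lewis weight barrier of Lee and Sidford [LS19] has $\nu=O(n\log^5m)$. The gradients of both involve leverage scores, and hence matrix inversion. This expense could be a feature of the two constructions, or it could be forced by the smaller parameter.

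**Our Goal.** We want the least cost of evaluation over *all* barriers. We therefore ask very little of the algorithm.

**Definition 2.** A vector $g$ is a *$(\nu,\epsilon)$-gradient* at $x\in P$ if some $\nu$-self-concordant barrier $\psi$ for $P$ satisfies
$$|(g-\nabla\psi(x))^\top h|\le\epsilon\|h\|_x\quad\text{for all }h.\tag{1.1}$$
A *$(\nu,\epsilon)$-evaluator* for size $m\times n$, where $m>n$, is an algorithm that returns such a vector with probability at least $1/2$ on every input $(\mathbf A,b,x)$ of that size.

The barrier may depend on $x$ and on the algorithm's coins.

A deterministic algorithm is a finite computation tree with real constants, the operations $+,-,\times,\div$, and sign tests. A randomized algorithm picks such a tree using a finitely supported seed. Its *work* is the worst-case number of operations.

**Prior Results.** Fazel, Lee, Padmanabhan, and Sidford [FLPS22, Theorem 3] evaluate the gradient of the Lewis weight barrier in $\widetilde O(mn^{\omega-1}\log(1/\epsilon))$ work and $\widetilde O(\log(1/\epsilon))$ depth. Their bound for a high-precision Hessian has a further term $m^{\omega+o(1)}$. Here $\omega$ is the exponent of matrix multiplication, and $\widetilde O$ hides powers of $\log m$.

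Their iteration count for $\ell_p$ Lewis weights has since been reduced from cubic in $p$ to quadratic [GSZ26] and then to linear [Pad26]. For the barrier, where $p=\Theta(\log m)$, this saves logarithmic factors. Each iteration still needs all $m$ leverage scores to high precision. We know of no earlier superlinear lower bound for evaluating an arbitrary barrier of an explicitly given polytope.

### 1.1 Our Contribution

Our main result is that improving on the parameter $m$ by any constant factor already costs a matrix multiplication.

**Theorem 1 (Main Theorem (Lower Bound)).** *Fix $\gamma\in(0,1)$. Let $\nu\le(1-\gamma)m$ and $k=\lceil36\gamma^{-1}\log_2m\rceil$. In the model above, the following hold.*

*(a) Every $(\nu,\gamma/10)$-evaluator has work $\Omega_\gamma(mn+n^\omega)$.*

*(b) If it accesses $\mathbf A$ only through products $\mathbf Av$ and $\mathbf A^\top y$, it makes more than $n-k$ products in the worst case.*

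*(c) If $m\le n^{O(1)}$, no family of randomized constant-depth, polynomial-size circuits is a $(\nu,\gamma/10)$-evaluator. The circuits may use sums and products of unbounded fan-in, reciprocals, and sign gates.*

The threshold is sharp. At $\nu=m$, the logarithmic barrier needs linear work, two products, and constant depth. Part (b) is tight up to the additive term $k$, since $n$ products reveal $\mathbf A$. The next theorem matches part (a).

**Theorem 2 (Main Theorem (Algorithm)).** *Let $P$ be as in Definition 1, with no zero row in $\mathbf A$. There are $O(n\log^4m)$-self-concordant barriers $\psi_c$ for $P$, indexed by $c\in[1,3]^m$, and an explicit distribution on $c$ with the following property.*

*With probability at least $1-m^{-10}$ over $c$, for every $x\in P$ and $\epsilon\in(0,1/2)$, Algorithm 1 succeeds with probability at least $1-m^{-10}$ over its own coins. Success means that it returns $g$ satisfying (1.1) for $\psi_c$ and $\mathbf H$ satisfying*
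$$(1-\epsilon)\nabla^2\psi_c(x)\preceq\mathbf H\preceq(1+\epsilon)\nabla^2\psi_c(x),$$
*in $\widetilde O(\mathrm{nnz}(\mathbf A)+n^{\omega+o(1)}\log(1/\epsilon))$ work and $\widetilde O(\log(1/\epsilon))$ depth.*

One draw of $c$ serves every point of $P$, so the points may be chosen adaptively.

| Source | Parameter | Gradient | Gradient and Hessian |
|---|---|---|---|
| Logarithmic barrier | $m$ | $\mathrm{nnz}(\mathbf A)$ | $mn^{\omega-1}$ |
| [LS19, FLPS22] | $O(n\log^5m)$ | $mn^{\omega-1}$ | $m^\omega$ |
| Theorem 2 (randomized) | $O(n\log^4m)$ | $\mathrm{nnz}(\mathbf A)+n^\omega$ | $\mathrm{nnz}(\mathbf A)+n^\omega$ |
| Theorem 1 (dense inputs) | $\le(1-\gamma)m$ | $\Omega(mn+n^\omega)$ | $\Omega(mn+n^\omega)$ |

**Table 1.** Work for high-precision evaluation. Upper bounds omit logarithmic factors and $o(1)$ in exponents, and are stated using square matrix multiplication.

**Remark.** Our hard inputs may be arbitrarily ill-conditioned; the upper bounds in Table 1 make no conditioning assumption either. Theorem 1 does not address bit complexity, unit-cost roots or transcendental functions, or amortization over many evaluations. We do not know whether Theorem 2 can be derandomized.

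### 1.2 Overview of Approach

The difficulty in Theorem 1 is that there is no particular function to prove hard, since the algorithm chooses its barrier. We need a property shared by all valid answers.

**The Lower Bound.** Suppose all slacks equal one and a direction $h$ changes them by an essentially nonnegative vector $u$. Every valid gradient then satisfies, approximately,
$$\max_ju_j\le-g^\top h\le\nu\max_ju_j.$$
The logarithmic barrier achieves this with $\sum_ju_j$ and $\nu=m$. No linear function of $u$ does better.

Now let $h$ lie in the kernel of a rank-deficient matrix, and create $u$ by perturbing that matrix slightly. If $g$ depended smoothly on the matrix, then $g^\top h$ would be linear in $u$ to first order. So when $\nu<m$, the output must be singular along the low-rank matrices. The algorithm must therefore test, or divide by, a quantity that vanishes on all of them. Such quantities are expensive to compute. Using $k$ kernel directions at different scales extends this argument to algorithms that fail half the time.

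**The Algorithm.** The Lewis weight barrier optimizes an ellipsoid against a power penalty on each row. We use a penalty that is zero below a threshold, and we choose the thresholds at random. Only $\widetilde O(n)$ rows then come near their thresholds in any iteration. A crude sketch finds these rows, and all precise computation is confined to them.

### 1.3 Applications and Related Work

**Interior point methods.** Known lower bounds for arbitrary barriers of polytopes concern the parameter [NN94] or the number of iterations [AGV22]. Theorem 1 concerns the cost of one evaluation. It applies, for example, to the gradient oracles used by Vladu [Vla23]. We claim no new running time for linear programming.

**Algebraic complexity.** Following a generic input through a computation tree is a classical technique; see [BKL91] for its use in linear algebra. The hardness of polynomials that vanish on low-rank matrices is due to Andrews [And22] and to Andrews and Forbes [AF22]. Our contribution is that small barrier parameters force such polynomials to appear. For the specific task of computing precise leverage scores, conditional hardness was shown in [MNSUW18].

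**Lewis weights.** The ellipsoid formulation we start from appears in [CP15] and, for barriers, in [SZ26]. Our descent step is a matrix version of the update in [FLPS22]. Its analysis follows their pairing of a progress bound with a sub-optimality bound. The random thresholds adapt the exponential shifts of [MPX13], and the sketch follows [SS11].

### 1.4 Notation and Preliminaries

We write $a_j^\top$ for the rows of $\mathbf A$ and $s_j=a_j^\top x-b_j$ for the slacks. For a set $S$, its indicator vector is $\mathbf 1_S$, and $w(S)=w^\top\mathbf 1_S$. "With high probability" means with probability $1-m^{-C}$ for a constant $C$ of our choice.

**Fact 1** [NN94]. A $\nu$-self-concordant barrier has $\nu\ge1$ and satisfies the following at every $x\in P$.

- If $\|h\|_x<1$, then $x+h\in P$.
- If $y\in\overline P$, then $\nabla\psi(x)^\top(y-x)\le\nu$.
- If $t\ge0$ and $x+th\in P$, then $\|h\|_{x+th}\ge\|h\|_x/(1+t\|h\|_x)$.

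**Fact 2.** Let $f$ be a nonzero real polynomial in the entries of a matrix with at most $m$ rows and columns. Suppose $f$ vanishes on all matrices of rank at most $r$.

- (a) Every division-free circuit for $f$ has $\Omega(r^\omega)$ multiplications. This is [And22, Lemma 2.12 and Section 3], together with the bound $r^\omega$ on the border rank of $r\times r$ matrix multiplication [Bin80].
- (b) If $m\le r^{O(1)}$, division-free circuits of constant depth for $f$ have size superpolynomial in $r$. This is [AF22, Theorem 1.1 and Section 6], which builds on [LST21].

**Fact 3** [BSS12]. Let $\mathbf X$ be a nonnegative combination of the matrices $a_ja_j^\top$, and let $\delta\in(0,1)$. Some nonnegative combination $\widehat{\mathbf X}$ of $O(n/\delta^2)$ of them satisfies $\mathbf X\preceq\widehat{\mathbf X}\preceq(1+\delta)\mathbf X$.

**Fact 4** [PR93]. A list of $s$ real polynomials of degree at most $\Delta$ in $v$ variables takes at most $(O(s\Delta))^v$ sign patterns.

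**Fact 5.** Let $\delta=1/\log^{O(1)}m$.

- (a) [NN13] There is a random $\mathbf\Pi$ with $\widetilde O(n)$ rows and $\widetilde O(1)$ nonzeros per column such that, for any fixed $\mathbf V\in\mathbb R^{m\times n}$, with high probability $\mathbf V^\top\mathbf V\preceq(\mathbf{\Pi V})^\top\mathbf{\Pi V}\preceq(1+\delta)\mathbf V^\top\mathbf V$.
- (b) [Ach03] A scaled random sign matrix with $\widetilde O(1)$ rows preserves the norms of $m$ fixed vectors to a factor $1\pm\delta$ with high probability.
- (c) [KP91] A nonsingular $d\times d$ matrix can be inverted exactly by a Las Vegas algorithm with $d^{\omega+o(1)}$ work and $O(\log^2d)$ depth.

## 2 Our Lower Bound

Fix $\gamma,\nu,k$ as in Theorem 1, and fix a $(\nu,\gamma/10)$-evaluator. We extend it to illegal inputs by returning zero whenever it divides by zero or exceeds its cost bound.

For $\mathbf B\in\mathbb R^{(m-1)\times n}$, let $g(\mathbf B)$ be its output on
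$$\mathbf A=\begin{pmatrix}\mathbf B\\-\frac{\gamma}{40m^2}\mathbf 1^\top\mathbf B\end{pmatrix},\qquad b=-\mathbf 1,\qquad x=0.\tag{2.1}$$
These constraints confine the image of $P$ under $\mathbf B$ to a simplex. The input is therefore legal whenever $\mathbf B$ has rank $n$. All three parts of Theorem 1 rest on the following lemma.

**Lemma 1 (Forced Singularities).** *Let $r=n-k\ge0$. Suppose that for each seed we are given finitely many nonzero polynomials in $\mathbf B$, and that $g$ is smooth near every matrix at which none of them vanishes. Then, for some seed, one of these polynomials vanishes on all matrices of rank at most $r$.*

We prove it by combining a one-dimensional estimate (Lemma 2) with a test that no linear function passes reliably (Lemma 3).

### 2.1 Long Chords and Linear Functions

**Lemma 2 (Gradient Along a Long Chord).** *Suppose $\{t:x+th\in P\}=(-1,R)$ with $R\ge40m/\gamma$. Then every $(\nu,\gamma/10)$-gradient $g$ at $x$ satisfies*
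$$1-\gamma/5\le-g^\top h\le(1+\gamma/5)\nu.$$

*Proof.* Let $F(t)=\psi(x+th)$ for the barrier in Definition 2, and let $\lambda=\|h\|_x$. Fact 1 gives $\lambda\ge1$, $-F'(0)\le\nu$, and $F'(R/2)\le2\nu/R$. It also gives
$$F'(R/2)-F'(0)\ge\int_0^{R/2}\frac{\lambda^2\,dt}{(1+\lambda t)^2}\ge\lambda-\frac2R.$$
Since $2(\nu+1)/R\le\gamma/10$, we obtain $\lambda-\gamma/10\le-F'(0)\le\nu$. In particular, $\lambda\le2\nu$. Both claims now follow from $|g^\top h-F'(0)|\le\gamma\lambda/10$. ∎

For the input (2.1), suppose $u=\mathbf Bh$ is nonnegative and nonzero. Then Lemma 2 applies to $h/\|u\|_\infty$, so every correct output satisfies
$$(1-\gamma/5)\|u\|_\infty\le-g(\mathbf B)^\top h\le(1+\gamma/5)\nu\|u\|_\infty.\tag{2.2}$$

Say that a set $S\subseteq[m-1]$ *passes* for $w\in\mathbb R^{m-1}$ if $1\le w(S)\le(1-\gamma/2)m$, and *fails* otherwise. The entries of $w$ may be negative.

**Lemma 3 (Linear Functions Miss the Maximum).** *If $m\ge4/\gamma$, there is a distribution on nonempty subsets of $[m-1]$ such that, for every $w$, the random set fails with probability at least $1/k$.*

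*Proof.* Split $[m-1]$ as evenly as possible, recursively, until only singletons remain. In the resulting binary tree, each set is at most three times as large as either child. The sizes of all the sets sum to at most $3m\log_2m$. Choose a set with probability proportional to its size. It suffices to show that the failing sets have total size $L\ge\gamma m/12$.

This is clear if the root fails, so suppose it passes. Consider the inclusion-maximal sets that have a failing child. They are disjoint and have total size at most $3L$. Each of them passes, since otherwise its parent would have a failing child. Every singleton outside them passes for the same reason. Summing $w$ over this partition gives
$$(1-\gamma/2)m\ge w([m-1])\ge m-1-3L.$$
Thus $3L\ge\gamma m/2-1\ge\gamma m/4$. ∎

### 2.2 Singularities Along Low-Rank Matrices

*Proof of Lemma 1.* Suppose the conclusion is false. Since $m>n\ge k$, Lemma 3 applies. Draw the following independently:

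- the algorithm's seed;
- standard Gaussian matrices $\mathbf Y\in\mathbb R^{(m-1)\times r}$ and $\mathbf X\in\mathbb R^{r\times k}$;
- sets $S_1,\dots,S_k$ from Lemma 3;
- vectors $z_1,\dots,z_k$ uniform in $[0,1]^{m-1}$.

For $\tau\ge0$, let $\mathbf U_\tau$ have columns $u_i=\tau^{k+i}\mathbf 1_{S_i}+\tau^{2k+1}z_i$, and set
$$\mathbf B_\tau=(\,\mathbf Y\mid\mathbf{YX}+\mathbf U_\tau\,),\qquad h_i=\begin{pmatrix}-\mathbf Xe_i\\e_i\end{pmatrix}.$$
Then $\mathbf B_\tau h_i=u_i\ge0$ and $\|u_i\|_\infty=\tau^{k+i}(1+O(\tau))$.

For fixed $\tau>0$, the matrix $\mathbf B_\tau$ has the same rank as $(\mathbf Y\mid\mathbf U_\tau)$. The latter has a density, so this rank is almost surely $n$. Hence the event $\mathcal E_\tau$ that (2.2) holds at $\mathbf B_\tau$ for all of $h_1,\dots,h_k$ has probability at least $1/2$. By the reverse Fatou lemma,
$$\Pr[\mathcal E_{1/l}\text{ holds for infinitely many integers }l]\ge1/2.\tag{2.3}$$

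The matrices $(\mathbf Y\mid\mathbf{YX})$ are dense among those of rank at most $r$. Each given polynomial is therefore a nonzero polynomial in $(\mathbf Y,\mathbf X)$, and so it is almost surely nonzero at $\mathbf B_0$. Thus $g$ is almost surely smooth near $\mathbf B_0$.

Since $\mathbf B_\tau-\mathbf B_0=O(\tau^{k+1})$, Taylor's theorem gives
$$-g(\mathbf B_\tau)^\top h_i=-g(\mathbf B_0)^\top h_i+\sum_{j=1}^k\tau^{k+j}\,w_{ij}(S_j)+O(\tau^{2k+1}).\tag{2.4}$$
Here $w_{ij}$ is the gradient of $-g(\mathbf B)^\top h_i$ with respect to column $r+j$, taken at $\mathbf B_0$. It depends only on the seed, $\mathbf Y$, and $\mathbf X$.

Suppose the event in (2.3) occurs. Divide (2.4) by $\tau^{k+i}$. By (2.2), the quotient stays bounded along a sequence $\tau\to0$. All terms of lower order must therefore vanish, and the quotient tends to $w_{ii}(S_i)$. Consequently,
$$1\le\frac{w_{ii}(S_i)}{1-\gamma/5}\le\frac{1+\gamma/5}{1-\gamma/5}\,\nu\le(1+\gamma/2)(1-\gamma)m\le(1-\gamma/2)m.$$
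So every $S_i$ passes for $w_{ii}/(1-\gamma/5)$.

Conditioned on the seed, $\mathbf Y$, and $\mathbf X$, these $k$ vectors are fixed and the sets are independent. By Lemma 3, all the sets pass with probability at most $(1-1/k)^k<1/2$. This contradicts (2.3). ∎

### 2.3 Proof of Main Theorem (Lower Bound)

*Proof of Theorem 1.* Fix a seed. Along each path of the tree, write every computed value as a quotient of polynomials in $\mathbf B$, using the usual rules for fractions without cancellation. Collect all numerators and denominators that are not identically zero.

Suppose none of these vanishes at $\mathbf B$, and follow the path taken by $\mathbf B$. Inductively, every denominator on this path is nonzero at $\mathbf B$. Each quantity that is tested or used as a divisor is either identically zero or has a constant nonzero sign near $\mathbf B$. All nearby inputs therefore take the same path, and $g$ is smooth near $\mathbf B$.

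If $r=n-k\ge0$, Lemma 1 now gives a nonzero polynomial $f$ in one of these collections that vanishes on all matrices of rank at most $r$.

*Part (a).* Each operation on fractions takes at most three multiplications of polynomials. By Fact 2(a), the work is $\Omega(r^\omega)$. This is $\Omega(n^\omega)$ when $n\ge2k$.

Next suppose $m\ge2n+2$. Take the rows $e_1^\top,\dots,e_n^\top,-\mathbf 1^\top$, followed by $m-n-1$ copies of $\mathbf 1^\top$, with $b=-\mathbf 1$ and $x=0$. Replace the $i$th entry of one copy by a large number $R$. Lemma 2 with $h=e_i/R$ shows that a correct output has $-g_i\ge R/2$.

There are finitely many seeds. So for large $R$, every run that does not read this entry is incorrect. Each such entry is therefore read with probability at least $1/2$ on the original input, and the work is $\Omega(mn)$.

These two bounds imply (a). If $m<2n+2$, then $mn=O(n^\omega)$. If $n<2k$, then $n^\omega\le4k^2n=O_\gamma(mn)$. Both inequalities hold together only when $m=O_\gamma(1)$.

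*Part (b).* The claim is trivial if $n<k$. Otherwise, suppose at most $r$ products are made. A product with $\mathbf A$ or $\mathbf A^\top$ needs one product with $\mathbf B$ or $\mathbf B^\top$. When forming the fractions above, put each query vector over a common denominator. Then $f$ is computed without division or branching, using at most $r$ products.

Run this computation on an arbitrary $\mathbf B$. Let $\mathbf\Pi_L$ and $\mathbf\Pi_R$ be the orthogonal projections onto the spans of its left and right queries. The matrix
$$\mathbf B'=\mathbf\Pi_L\mathbf B+(\mathbf I-\mathbf\Pi_L)\mathbf B\mathbf\Pi_R$$
answers all these queries in the same way and has rank at most $r$. Hence $f(\mathbf B)=f(\mathbf B')=0$ for every $\mathbf B$, a contradiction.

*Part (c).* Use the convention $1/0=0$. Consider every way of replacing the sign gates by constants in $\{-1,0,1\}$ and some of the reciprocal gates by zero. For each, write every gate as a fraction, and collect the nonzero numerators and denominators. The induction above, now in topological order, verifies the hypothesis of Lemma 1.

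A sum of fractions $f_i/d_i$ has numerator $\sum_if_i\prod_{j\ne i}d_j$ and denominator $\prod_jd_j$. All the collected polynomials therefore have division-free circuits of constant depth and polynomial size. Since $r=n-O_\gamma(\log n)$, Lemma 1 contradicts Fact 2(b). ∎

## 3 Our Algorithm

We now turn to Theorem 2. Set
$$q=\lceil100\log_2m\rceil,\qquad\theta=1+\frac1q,\qquad\varphi(t)=q^{-2}\max\{q(t-1),0\}^q.$$
The penalty $\varphi$ is convex and vanishes for $t\le1$. It satisfies
$$0\le\varphi''\le2q^2\varphi'+\frac1m,\qquad0\le\varphi'''\le2q^2\varphi''+\frac1m.\tag{3.1}$$
Indeed, where $q(t-1)\ge1/2$, these hold without the term $1/m$. Elsewhere, both $\varphi''$ and $\varphi'''$ are at most $q^42^{3-q}\le1/m$.

Given $c\in[1,3]^m$, $x\in P$, and $\mathbf N\succ0$, define $v_j=\sqrt{c_j}\,a_j/s_j$ and $t_j(\mathbf N)=v_j^\top\mathbf N^{-1}v_j$. Let
$$\mathcal F(\mathbf N)=\log\det\mathbf N+\sum_j\varphi(t_j(\mathbf N)),\qquad\mathbf K(\mathbf N)=\sum_j\varphi'(t_j(\mathbf N))\,v_jv_j^\top.$$
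As a function of $\mathbf N^{-1}$, the objective $\mathcal F$ is strictly convex and has compact sublevel sets. It thus has a unique minimizer $\mathbf N_*$, and $\mathbf N_*=\mathbf K(\mathbf N_*)$. Write $\Psi(x)=\mathcal F(\mathbf N_*)$. The next two lemmas are proved in Appendix A.

**Lemma 4 (Self-Concordance).** *There is $\beta=\Theta(q^4)$ such that, for every $c\in[1,3]^m$, the function $\psi_c=\beta\Psi$ is a $4\beta n$-self-concordant barrier for $P$.*

To recover derivatives from an approximate minimizer $\mathbf N$, let $J$ contain every $j$ with $t_j=t_j(\mathbf N)>1$. Index the following matrices by $J$. Let $\mathbf\Lambda=\mathrm{Diag}(\varphi''(t_j))$ and $\mathbf W_{jl}=(v_j^\top\mathbf N^{-1}v_l)^2$. Let $\mathbf C$ have rows $2(t_j\varphi''(t_j)+\varphi'(t_j))a_j^\top/s_j$. Set
$$\begin{aligned}g&=-2\beta\sum_{j\in J}t_j\varphi'(t_j)\frac{a_j}{s_j},\\ \mathbf H&=\beta\sum_{j\in J}\big(4t_j^2\varphi''(t_j)+6t_j\varphi'(t_j)\big)\frac{a_ja_j^\top}{s_j^2}-\beta\,\mathbf C^\top\mathbf W(\mathbf I+\mathbf{\Lambda W})^{-1}\mathbf C.\end{aligned}\tag{3.2}$$

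**Lemma 5 (Derivatives from the Optimization Solution).** *There is $\delta=\epsilon/m^{O(1)}$ such that (3.2) has the accuracy required in Theorem 2 whenever*
$$(1-\delta)\mathbf N_*^{-1}\preceq\mathbf N^{-1}\preceq(1+\delta)\mathbf N_*^{-1}.\tag{3.3}$$

We minimize $\mathcal F$ with the step
$$\mathrm{Descent}(\mathbf N,\mathbf K)=(1-\eta)\mathbf N+2\eta\,(\mathbf N:\mathbf K),\qquad\eta=\frac1{64q^2}.$$
Here $\mathbf N:\mathbf K=\mathbf N-\mathbf N(\mathbf N+\mathbf K)^{-1}\mathbf N$ is the parallel sum. It satisfies
$$z^\top(\mathbf N:\mathbf K)z=\min_y\big[(z-y)^\top\mathbf N(z-y)+y^\top\mathbf Ky\big].$$
Thus $0\preceq\mathbf N:\mathbf K\preceq\mathbf K$, and Descent is monotone and homogeneous of degree one in the pair $(\mathbf N,\mathbf K)$.

Draw $c$ once, by setting $c_j=\theta^{\min\{\xi_j,q\}}$. The $\xi_j$ are independent, with $\Pr[\xi_j\ge\ell]=2^{-\ell}$ for integers $\ell\ge0$. Let $\mathbf V$ have rows $v_j^\top$, and let $\mathbf G=\mathbf V^\top\mathbf V$.

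> **Algorithm 1: Barrier Evaluation**
>
> **Input:** $\mathbf A,b,c$, a point $x\in P$, and an accuracy $\epsilon$.
>
> 1. Use Fact 5(a) to find $\mathbf Y=\mathbf{\Pi V}$ such that $\mathbf N_0=\mathbf Y^\top\mathbf Y$ satisfies $\mathbf G\preceq\mathbf N_0\preceq\theta\mathbf G$.
> 2. Set $T=\Theta(q^4)$ and $T'=T+\Theta(q^3\log(m/\epsilon))$, with sufficiently large constants.
> 3. For $i=0,\dots,T'-1$:
>    - **Screen.** If $i\le T$, estimate every $t_j(\mathbf N_i)$ within a factor $\theta$, and let $J$ consist of the rows with estimate at least $\theta^{-3}$. If $i>T$, keep the previous $J$.
>    - Set $\mathbf N_{i+1}=\mathrm{Descent}\big(\mathbf N_i,\ \sum_{j\in J}\varphi'(t_j(\mathbf N_i))v_jv_j^\top\big)$.
> 4. Return (3.2) at $\mathbf N_{T'}$.

### 3.1 Analysis of Descent(·)

Call a sequence *exact* if $\mathbf G\preceq\mathbf N_0\preceq\theta\mathbf G$ and $\mathbf N_{i+1}=\mathrm{Descent}(\mathbf N_i,\mathbf K(\mathbf N_i))$ for all $i$. Section 4 shows that Algorithm 1 follows an exact sequence.

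**Lemma 6 (Iteration Complexity).** *Every exact sequence satisfies $\max_jt_j(\mathbf N_i)<\theta^2$ and $\mathbf G/(2m)\preceq\mathbf N_i\preceq2^q\mathbf G$. For $\delta\in(0,1)$, all iterates after the first $O(q^3\log(m/\delta))$ satisfy (3.3).*

We first bound the initial sublevel set. We then compare both the error and the progress of a step with
$$\Gamma(\mathbf N)=\sum_{l=1}^n\frac{(\lambda_l-1)^2}{\lambda_l+1},$$
where the $\lambda_l$ are the eigenvalues of $\mathbf N^{-1}\mathbf K(\mathbf N)$. Differences of $\mathcal F$, the numbers $t_j$, and $\Gamma$ are invariant under linear changes of coordinates, and Descent commutes with such changes.

**Lemma 7 (Sublevel Set).** *If $\mathcal F(\mathbf N)\le\mathcal F(\mathbf N_0)$, then $\max_jt_j(\mathbf N)<1+2/q$. Moreover, $\mathbf N\succeq\mathbf G/(2m)$ and $\mathbf K(\mathbf N)\preceq2^{q-1}\mathbf G$.*

*Proof.* The penalty vanishes at $\mathbf N_0\succeq\mathbf G$. With $t=\max_jt_j(\mathbf N)$, we therefore have
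$$\varphi(t)\le\log\det(\mathbf N_0\mathbf N^{-1})\le\mathrm{Tr}(\mathbf N_0\mathbf N^{-1})\le2\,\mathrm{Tr}(\mathbf G\mathbf N^{-1})\le2mt.$$
The ratio $\varphi(t)/t$ is nondecreasing and exceeds $2m$ at $1+2/q$. This proves the first claim. The others follow from $\mathrm{Tr}(\mathbf G\mathbf N^{-1})\le2m$ and $\varphi'(1+2/q)=2^{q-1}$. ∎

**Lemma 8 (Objective Sub-optimality).** *If $\mathbf N\preceq2^q\mathbf G$, then $\mathcal F(\mathbf N)-\mathcal F(\mathbf N_*)\le7q\,\Gamma(\mathbf N)$.*

*Proof.* Choose coordinates with $\mathbf N=\mathbf I$ and $\mathbf K(\mathbf N)=\mathrm{Diag}(\lambda)$. By Lemma 7, the diagonal entries $\mu_l$ of $\mathbf N_*^{-1}$ are at most $2m\,2^q\le e^q$. Convexity of $\varphi$ and Hadamard's inequality give
$$\mathcal F(\mathbf N)-\mathcal F(\mathbf N_*)\le\sum_l\big[\log\mu_l-\lambda_l(\mu_l-1)\big].$$
If $\lambda_l\ge1/2$, maximizing over $\mu_l$ bounds the summand by
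$$\lambda_l-1-\log\lambda_l\le\frac{(\lambda_l-1)^2}{\lambda_l}\le\frac{3(\lambda_l-1)^2}{\lambda_l+1}.$$
If $\lambda_l<1/2$, the summand is at most $q+1/2$, while the corresponding term of $\Gamma$ is at least $1/6$. ∎

**Lemma 9 (Function Decrease).** *If every $t_j(\mathbf N)\le2$, then $\mathbf N^+=\mathrm{Descent}(\mathbf N,\mathbf K(\mathbf N))$ satisfies $\mathcal F(\mathbf N^+)\le\mathcal F(\mathbf N)-\eta\,\Gamma(\mathbf N)/4$.*

*Proof.* Use the same coordinates, and write $\mathbf K=\mathbf K(\mathbf N)$. Then $\mathbf N^+=\mathrm{Diag}(1+\eta\rho_l)$ with $\rho_l=(\lambda_l-1)/(\lambda_l+1)\in[-1,1]$. The diagonal matrix $\mathbf D=(\mathbf N^+)^{-1}-\mathbf I$ has entries $-\eta\rho_l/(1+\eta\rho_l)$. Hence
$$\|\mathbf D\|\le2\eta,\qquad\mathrm{Tr}((\mathbf K-\mathbf I)\mathbf D)\le-\frac\eta2\Gamma,\qquad\mathrm{Tr}((\mathbf K+\mathbf I)\mathbf D^2)\le4\eta^2\Gamma.$$

The step changes $t_j$ by $d_j=v_j^\top\mathbf Dv_j$. We have $|d_j|\le4\eta$ and $d_j^2\le2v_j^\top\mathbf D^2v_j\le4\,\mathrm{Tr}\,\mathbf D^2$.

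By (3.1), the function $\chi=2q^2\varphi'+1/m$ satisfies $\varphi''\le\chi$ and $0\le\chi'\le2q^2\chi$. So $\varphi''\le e^{8q^2\eta}\chi(t_j)\le2\chi(t_j)$ between $t_j$ and $t_j+d_j$. Taylor's theorem, together with $-\log(1+d)\le-d+d^2$ for $|d|\le1/2$, now gives
$$\begin{aligned}\mathcal F(\mathbf N^+)-\mathcal F(\mathbf N)&\le\mathrm{Tr}((\mathbf K-\mathbf I)\mathbf D)+\mathrm{Tr}\,\mathbf D^2+\sum_j\chi(t_j)d_j^2\\&\le-\frac\eta2\Gamma+5\,\mathrm{Tr}\,\mathbf D^2+4q^2\,\mathrm{Tr}(\mathbf{KD}^2)\\&\le\Big(-\frac\eta2+16q^2\eta^2\Big)\Gamma=-\frac\eta4\Gamma.\qquad∎\end{aligned}$$

*Proof of Lemma 6.* By induction, Lemmas 7 and 9 keep every iterate in the initial sublevel set. They also give $\mathbf N_{i+1}\preceq(1-\eta)\mathbf N_i+\eta\,2^q\mathbf G$. This proves the stated bounds on the iterates.

The initial error is at most $n\log(4m)$, since $\mathbf N_0\preceq2\mathbf G\preceq4m\mathbf N_*$. By Lemmas 8 and 9, each step multiplies the error by at most $1-\eta/(28q)$.

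Finally, let $\mu_l$ be the eigenvalues of $\mathbf N_*\mathbf N^{-1}$. Convexity of $\varphi$ and $\mathbf K(\mathbf N_*)=\mathbf N_*$ give
$$\mathcal F(\mathbf N)-\mathcal F(\mathbf N_*)\ge\sum_l(\mu_l-1-\log\mu_l).$$
Each summand is nonnegative, and is at least $\delta^2/4$ if $|\mu_l-1|\ge\delta$. So an error below $\delta^2/4$ implies (3.3). ∎

## 4 Analysis of Screen(·)

This section bounds the size of $J$ and the cost of finding it. The iterates depend on $c$, so we cannot treat them as fixed when analyzing the random thresholds. We instead approximate them by a family that does not depend on $c$.

**Lemma 10 (Size of the Screened Set).** *With probability at least $1-m^{-10}$ over $c$, the following holds. For every $x\in P$, every exact sequence at $x$, and every $i\le T$, at most $O(nq^{11})$ rows have $t_j(\mathbf N_i)\ge\theta^{-4}$.*

*Proof.* Let $d=O(nq^2)$ be the bound of Fact 3 for $\delta=1/q$. Call a matrix *sparse* if it is a nonnegative combination of at most $d$ of the $a_ja_j^\top$. Let $\mathcal N$ consist of all matrices obtained from a sparse positive definite matrix by at most $T$ Descent steps with sparse second arguments. This family does not depend on $c$.

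Given an exact sequence, apply Fact 3 to $\mathbf G$ and to each $\mathbf K(\mathbf N_i)$, and run Descent on the resulting sparse matrices. By monotonicity and homogeneity, the approximation error does not accumulate. For each $i\le T$, we obtain $\widehat{\mathbf N}\in\mathcal N$ with
$$\theta^{-1}\mathbf N_i\preceq\widehat{\mathbf N}\preceq\theta\mathbf N_i.\tag{4.1}$$

Define the *profile* $(\ell_1,\dots,\ell_m)$ of a pair $(x,\widehat{\mathbf N})\in P\times\mathcal N$ as follows. The entry $\ell_j$ is the least $\ell\in\{0,\dots,q\}$ such that
$$\theta^{\ell+5}\,a_j^\top\widehat{\mathbf N}^{-1}a_j\ge s_j^2,\tag{4.2}$$
and is $\infty$ if there is none.

We count the profiles. There are at most $(T+1)(m+1)^{d(T+1)}$ choices for the number of steps and the supports of the sparse matrices. Fix one. The remaining variables are $x$ and the coefficients, and there are $O(nq^6)$ of them.

Write the current matrix as $\mathbf E/f$, where $\mathbf E$ and $f>0$ are polynomial in these variables. Put $\mathbf R=\mathbf E+f\widehat{\mathbf K}$, where $\widehat{\mathbf K}$ is the next sparse argument. One step produces
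$$\frac{(1+\eta)\det(\mathbf R)\,\mathbf E-2\eta\,\mathbf E\,\mathrm{adj}(\mathbf R)\,\mathbf E}{f\det\mathbf R}.$$
The degree grows by a factor of at most $3n$, and the denominator stays positive. After clearing positive denominators, the $m(q+1)$ conditions (4.2) are polynomial inequalities of degree at most $(3n)^{T+1}$. By Fact 4, there are $\exp(O(nq^{11}))$ profiles in total.

Fix a profile, and let $I=\{j:\xi_j\ge\ell_j\}$. Conditioned on $I$, each $j\in I$ independently satisfies $\xi_j\ge\ell_j+8$ with probability $2^{-8}$. Therefore
$$\Pr\big[\,|I|\ge L\text{ and }\xi_j<\ell_j+8\text{ for all }j\in I\,\big]\le(1-2^{-8})^L.$$
Take $L=O(nq^{11})$ large enough for a union bound over all profiles. Since $\Pr[\max_j\xi_j>q]\le m2^{-q}$, with probability at least $1-m^{-10}$ none of these events occurs and $c_j=\theta^{\xi_j}$ for all $j$.

On this event, consider an iterate $\mathbf N_i$ and the profile of its approximation (4.1). Every row with $t_j(\mathbf N_i)\ge\theta^{-4}$ lies in $I$. If some $j\in I$ had $\xi_j\ge\ell_j+8$, then $t_j(\mathbf N_i)\ge\theta^2$, contradicting Lemma 6. Hence $|I|<L$. ∎

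**Lemma 11 (Cost of Screening).** *Given $\mathbf Y$ from Algorithm 1 and an iterate $\mathbf N$ of the exact sequence starting at $\mathbf N_0$, we can estimate every $t_j(\mathbf N)$ within a factor $\theta$ with high probability. This takes $\widetilde O(\mathrm{nnz}(\mathbf A)+n^{\omega+o(1)})$ work and $\widetilde O(1)$ depth.*

*Proof.* Let $\mathbf Z=\mathbf Y\mathbf N^{-1}\mathbf Y^\top$ and $y_j=\mathbf Y\mathbf N_0^{-1}v_j$. Then $y_j$ lies in the range of $\mathbf Z$, and $t_j(\mathbf N)=y_j^\top\mathbf Zy_j$. By Lemma 6, the nonzero eigenvalues of $\mathbf Z$ lie in $[2^{-q},4m]$.

Starting from $\mathbf R=\mathbf I$, take $O(q)$ steps of the iteration $\mathbf R\leftarrow(\mathbf R+\mathbf R^{-1}\mathbf Z)/2$. This runs Newton's square-root method on each eigenvalue. Afterward, $\|\mathbf Ry_j\|^2$ is within a factor $\theta^{1/2}$ of $t_j(\mathbf N)$.

Let $\mathbf\Omega$ be the sign matrix of Fact 5(b), chosen to preserve squared norms within a factor $\theta^{1/2}$. Form $\mathbf\Omega\mathbf R\mathbf Y\mathbf N_0^{-1}$, which has $\widetilde O(1)$ rows, and apply it to every $v_j$. The last step takes $\widetilde O(\mathrm{nnz}(\mathbf A))$ work. All other matrices have dimension $\widetilde O(n)$. ∎

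### 4.1 Proof of Main Theorem (Algorithm)

*Proof of Theorem 2.* Lemma 4 gives the barrier parameter. Fix $c$ satisfying Lemma 10. With high probability, the initial sketch and all the estimates are accurate; assume that they are.

For $i\le T$, the screened set satisfies
$$\{j:t_j(\mathbf N_i)\ge\theta^{-2}\}\subseteq J\subseteq\{j:t_j(\mathbf N_i)\ge\theta^{-4}\}.$$
The omitted rows contribute zero to $\mathbf K(\mathbf N_i)$. So these steps are exact, and $|J|=\widetilde O(n)$.

By Lemma 6 with $\delta=1/(2q)$, every iterate of the exact sequence from step $T$ onward is within a factor $\theta$ of $\mathbf N_*$. It is therefore within a factor $\theta^2$ of $\mathbf N_T$. A row omitted at step $T$ thus has $t_j<1$ at every later step, and those steps are exact as well. Lemmas 6 and 5 now give the claimed accuracy.

Initialization and the $T+1$ screenings take $\widetilde O(\mathrm{nnz}(\mathbf A)+n^{\omega+o(1)})$ work. Each Descent step, and the final formula (3.2), uses $O(1)$ products and inversions in dimension $\widetilde O(n)$. There are $\widetilde O(\log(1/\epsilon))$ steps, each of depth $\widetilde O(1)$ by Fact 5(c). With high probability, repeating failed inversions adds at most a logarithmic factor.

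The numbers $\sqrt{c_j}$ come from a fixed list of constants depending only on $m$. The algorithm therefore lies in the model of Theorem 1. ∎

## Appendix A: Technical Proofs: Self-Concordance, Gradient, Hessian

Write $\Phi(x,\mathbf M)$ for $\mathcal F(\mathbf M^{-1})$ at the point $x$. Consider the line $(x+\tau h,\ \mathbf N^{-1}+\tau\mathbf D)$, with $\mathbf D$ symmetric. Put $z_j=a_j^\top h/s_j$ and $d_j=v_j^\top\mathbf Dv_j$. Along this line, $t_j$ becomes $(t_j+\tau d_j)(1+\tau z_j)^{-2}$. Its derivatives at zero are
$$\dot t_j=d_j-2t_jz_j,\qquad\ddot t_j=6t_jz_j^2-4d_jz_j,\qquad t_j^{(3)}=18d_jz_j^2-24t_jz_j^3.$$
We abbreviate $\varphi'(t_j)$ to $\varphi_j'$, and similarly for higher derivatives. The second derivative of $\Phi$ along the line is
$$Q_{\mathbf N}(h,\mathbf D)=\mathrm{Tr}(\mathbf{NDND})+\sum_j\big(\varphi_j''\dot t_j^2+\varphi_j'\ddot t_j\big).$$

*Proof of Lemma 4.* Choose coordinates with $\mathbf N_*=\mathbf I$, and write $Q=Q_{\mathbf N_*}(h,\mathbf D)$. Optimality says that $\sum_j\varphi_j'v_jv_j^\top=\mathbf I$. Hence the weights $w_j=t_j\varphi_j'$ satisfy $w_j\le1$ and $\sum_jw_j=n$. In particular, every $t_j\le\theta\le2$. Also $\varphi_j'\le w_j$, because $\varphi'$ vanishes below $1$.

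*Second derivative.* By Cauchy–Schwarz,
$$\sum_j\varphi_j'd_j^2/t_j\le\sum_j\varphi_j'v_j^\top\mathbf D^2v_j=\|\mathbf D\|_F^2.\tag{A.1}$$
Combining this with $4d_jz_j\le\frac45d_j^2/t_j+5t_jz_j^2$ gives, for all $(h,\mathbf D)$,
$$Q\ge\frac15\|\mathbf D\|_F^2+\sum_jw_jz_j^2+\sum_j\varphi_j''\dot t_j^2.\tag{A.2}$$
We have $\|h\|_2^2=\sum_j\varphi_j'c_jz_j^2\le3\sum_jw_jz_j^2$. It follows that
$$z_j^2\le(v_j^\top h)^2\le6Q,\qquad d_j^2\le4\|\mathbf D\|_F^2\le20Q.\tag{A.3}$$

By the implicit function theorem, the minimizer $\mathbf M(x)=\mathbf N_*^{-1}$ is $C^4$ in $x$. From now on, let $\mathbf D$ be its derivative in the direction $h$. Differentiating the optimality condition shows that this $\mathbf D$ minimizes $Q_{\mathbf N_*}(h,\cdot)$.

Moreover, $\mathbf M(x+\tau h)-\mathbf M(x)-\tau\mathbf D=O(\tau^2)$. Optimality then gives
$$\Phi(x+\tau h,\mathbf M(x)+\tau\mathbf D)-\Psi(x+\tau h)=O(\tau^4).$$
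The first three derivatives of $\Psi$ thus equal those of $\Phi$ along the line. In particular,
$$h^\top\nabla^2\Psi\,h=\min_{\mathbf D'}Q_{\mathbf N_*}(h,\mathbf D')=Q,\qquad\nabla\Psi^\top h=-2\sum_jw_jz_j.\tag{A.4}$$
So $\Psi$ is convex, and (A.2) gives $|\nabla\Psi^\top h|\le2\sqrt{nQ}$.

*Third derivative.* For $h\ne0$, we have $Q>0$ by (A.3). Scale $h$ so that $Q=1$. Then
$$D^3\Psi[h,h,h]=-2\,\mathrm{Tr}\,\mathbf D^3+\sum_j\big(\varphi_j'''\dot t_j^3+3\varphi_j''\dot t_j\ddot t_j+\varphi_j't_j^{(3)}\big).$$
By (A.2) and (A.3), the quantities $\|\mathbf D\|_F$, $z_j$, $d_j$, and $\dot t_j$ are $O(1)$. Both $\ddot t_j$ and $t_j^{(3)}$ are $O(z_j^2+d_j^2)$. By (A.1) and (A.2), $\sum_j\varphi_j'(z_j^2+d_j^2)=O(1)$. The trace and the last sum are therefore $O(1)$.

For the remaining sums, (3.1) gives
$$\sum_j\varphi_j'''|\dot t_j|^3=O\Big(1+q^2\sum_j\varphi_j''\dot t_j^2\Big)=O(q^2),$$
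$$\sum_j\varphi_j''|\dot t_j\ddot t_j|=O\Big(1+q^2\sum_j\varphi_j'(z_j^2+d_j^2)\Big)=O(q^2).$$
Thus $|D^3\Psi[h,h,h]|\le2\sqrt\beta\,Q^{3/2}$ for some $\beta=\Theta(q^4)$. The function $\beta\Psi$ then satisfies both inequalities of Definition 1 with $\nu=4\beta n$.

*Boundary behavior.* Return to the original coordinates, and let $x$ approach a boundary point at which $s_j=0$. Extend $a_j$ to a basis of rows, indexed by $I$. Hadamard's inequality and $t_l\le2$ give
$$\det(\mathbf A_I)^2\det\mathbf M(x)\le\prod_{l\in I}a_l^\top\mathbf M(x)a_l\le\prod_{l\in I}2s_l^2\to0.$$
Hence $\Psi(x)\ge-\log\det\mathbf M(x)\to\infty$. ∎

*Proof of Lemma 5.* We first identify $\mathbf H$. Give symmetric matrices the inner product $\mathrm{Tr}(\mathbf{NDND}')$, and let $\mathcal L$ map $\mathbf D$ to $(d_j)_{j\in J}$. Then $\mathcal L\mathcal L^*=\mathbf W$. Rows outside $J$ contribute nothing, so
$$Q_{\mathbf N}(h,\mathbf D)=\langle\mathbf D,(\mathbf I+\mathcal L^*\mathbf\Lambda\mathcal L)\mathbf D\rangle-2(\mathbf Ch)^\top\mathcal L\mathbf D+\sum_{j\in J}(4t_j^2\varphi_j''+6t_j\varphi_j')z_j^2.$$
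Minimize over $\mathbf D$, using the identity $\mathcal L(\mathbf I+\mathcal L^*\mathbf\Lambda\mathcal L)^{-1}\mathcal L^*=\mathbf W(\mathbf I+\mathbf{\Lambda W})^{-1}$. The result is
$$h^\top\mathbf Hh=\beta\min_{\mathbf D}Q_{\mathbf N}(h,\mathbf D).$$

Now assume (3.3) with $\delta\le1/(2q)$. Then $|t_j(\mathbf N)-t_j(\mathbf N_*)|\le2\delta$, and both values lie in $[0,1+2/q]$. On this interval, the first three derivatives of $\varphi$ are at most $q^42^q=m^{O(1)}$.

In passing from $\mathbf N_*$ to $\mathbf N$, each coefficient of $d_j^2$, $d_jz_j$, or $z_j^2$ in $Q_{\mathbf N}$ therefore changes by at most $m^{O(1)}\delta$. The trace term changes by a factor $1\pm O(\delta)$. By (A.2) and (A.3), for all $(h,\mathbf D)$,
$$|Q_{\mathbf N}(h,\mathbf D)-Q_{\mathbf N_*}(h,\mathbf D)|\le m^{O(1)}\delta\,Q_{\mathbf N_*}(h,\mathbf D).$$
Minimizing over $\mathbf D$ and using (A.4) proves the Hessian guarantee for a suitable $\delta=\epsilon/m^{O(1)}$.

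Likewise, (A.3) and (A.4) give
$$|(g-\nabla\psi_c(x))^\top h|\le m^{O(1)}\delta\max_j|z_j|\le m^{O(1)}\delta\,\|h\|_x,$$
which proves the gradient guarantee. ∎
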